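# How many inner products are needed to reach the Chebyshev bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic Krylov methods, in exact arithmetic, for symmetric positive-definite systems of arbitrary dimension whose extreme eigenvalues $m$ and $M$ are unknown, with $M/m$ bounded by a fixed $\kappa$. The target is the worst-case bound $R_k^*$ for $k$ conjugate-residual iterations, which depends on $m$ and $M$. We determine the order of the number of inner products needed to reach it uniformly over all such systems. Three situations are considered.

(i) When $k$ is known in advance, $\Theta(\log\log k)$ inner products are necessary and sufficient to obtain $(1+o(1))R_k^*$.

(ii) To stay within a constant factor of $R_k^*$ at every iteration, $\Theta(k^{1/3})$ are necessary and sufficient.

(iii) To obtain only the exponential rate of $R_k^*$, without knowing $k$, a budget of $N(k)$ inner products suffices if and only if $N(k)/\log k\to\infty$.

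The methods constructed for (i) and (ii) store the Krylov basis, and the one for (ii) uses $\kappa$. The method for (iii) is a plain gradient algorithm.

## 1 Introduction and motivation

Let $A\in\mathbb R^{n\times n}$ be symmetric positive-definite, with extreme eigenvalues $m<M$. For an iterative solution of $Ax=y$, write $g_k=Ax_k-y$ and $R_k=\|g_k\|^2/\|g_0\|^2$. The method of Conjugate Residuals (CR) satisfies $R_k\le R_k^*$, where

$$R_k^*=\frac1{\cosh^2(kh_*)},\qquad h_*=\log\frac{\sqrt M+\sqrt m}{\sqrt M-\sqrt m}.\tag{1}$$

This bound is attained in the worst case when $k<n$ [9, 12], and $(R_k^*)^{1/k}\to R_\infty=e^{-2h_*}$. CR computes two inner products per iteration. Chebyshev iteration has the same guarantee and computes none, but it must be given $m$ and $M$.

Pronzato, Zhigljavsky and Bukina [14, 15, 19] showed that very few inner products are enough to replace this information. Their gradient algorithms $x_{k+1}=x_k-g_k/\beta_k$ distribute the $\beta_k$ with the arcsine law between moment estimates of $m$ and $M$. The prototype in [15, Sect. 5] updates the estimates only at the record moments of a golden-ratio sequence, and computes about $8.31\log k$ inner products in $k$ iterations.

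These algorithms are intended for $k\ll n$, whereas the convergence theorems in [15] fix $A$ and let $k\to\infty$. A guarantee for $k\ll n$ has to be uniform in the problem. This raises the question studied here: *is $\log k$ the right number of inner products for a uniform guarantee?*

We show that it is not, for deterministic methods and a fixed bound on $M/m$. If $k$ is known and the Krylov basis is stored, then $O(\log\log k)$ inner products give $R_k^*$ itself up to a factor $1+o(1)$, and this order is optimal (Th. 2). If $k$ is unknown, a constant factor costs order $k^{1/3}$ inner products (Th. 3). Every such method using $O(\log k)$ of them, the prototype included, has a worst-case rate strictly worse than $R_\infty$, while any budget of larger order recovers $R_\infty$ (Th. 4).

Adapting the parameters of Chebyshev iteration is an old idea; see Manteuffel [11], Hageman and Young [10], Golub and Kent [8] and, for several intervals, Ballew and Trogdon [1]. Our estimator enlarges a convex hull of Ritz values, as in the hybrid method of Elman, Saad and Saylor [7]. The new point is the bound on its number of updates. The $s$-step methods [3] group inner products together, but still compute at least order $k$ of them. The lower bounds in [2, 4, 13] count matrix-vector products, and we know of no earlier lower bound on the number of inner products needed to reach (1). Potential theory is a standard tool for Krylov methods [5]. That a starting vector can conceal extreme eigenvalues is also well known [17].

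Sect. 2 specifies the model and Sect. 3 studies the estimator. The main results are in Sects. 4 and 5, and the proofs are collected in Sect. 6.

## 2 The spectral measure seen by an iterative method

For $v\ne0$, let $\nu_v$ be the probability measure on the spectrum of $A$ such that $(p(A)v,v)=\|v\|^2\int p\,d\nu_v$ for all polynomials $p$. We normalize $\|g_0\|=1$ and write $\nu=\nu_{g_0}$.

At iteration $k$, a *method* has made $k$ products by $A$ and has access to the vectors $p(A)g_0$ with $\deg p\le k$. It may compute inner products of such vectors, choosing each pair in view of the earlier results. It then returns an iterate with

$$g_k=P_k(A)g_0,\qquad \deg P_k\le k,\qquad P_k(0)=1,$$

so that $R_k=\int P_k^2\,d\nu$. All choices are deterministic, arithmetic is exact, and the inner products are the only source of information on $(A,g_0)$. Each one computed by iteration $k$ has the form $\int p\,d\nu$ with $\deg p\le2k$. A *batch* is a group of inner products all chosen before any of their values is known. CR and the prototype of [15] are methods in this sense.

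Fix $\kappa>1$. Consider all problems, of any dimension, with $m<M\le\kappa m$. Let $N_k$ be the largest number of inner products that the method computes by iteration $k$ on such a problem, and define

$$W_k=\sup_{n,A,g_0}R_k/R_k^*.\tag{2}$$

Here $R_k^*$ is evaluated at the true $m$ and $M$ of each problem. Since (1) is sharp, $W_k\ge1$. A method *with horizon $k$* is designed for that single value of $k$, while a *horizon-free* method produces all the iterates in one run. Below, $c$ and $C$ denote positive constants depending only on $\kappa$.

For $I=[a,b]$ with $a<b$, let $I^\delta$ be the interval with the same midpoint and length $(1+\delta)|I|$. Note that $I\subset J$ implies $I^\delta\subset J^\delta$. The Green function of the complement of $I$, with pole at infinity, is given for real $\lambda$ by

$$G_I(\lambda)=\Gamma\Big(\log\frac{|\operatorname{hull}(I,\lambda)|}{|I|}\Big),\qquad \Gamma(t)=2\operatorname{arccosh}e^{t/2}.\tag{3}$$

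Since $\Gamma'(t)=(1-e^{-t})^{-1/2}$, the function $\Gamma$ is concave and

$$\Gamma'(t)\ge\max\{1,t^{-1/2}\},\qquad \Gamma(t)\le t+\min\{2\sqrt t,\log4\}.\tag{4}$$

Let $T_{d,I}(\lambda)=T_d\big((2\lambda-a-b)/(b-a)\big)$, with $T_d$ the Chebyshev polynomial of the first kind. Then

$$|T_{d,I}|\le e^{dG_I}\ \text{ on }\mathbb R,\qquad |T_{d,I}|\ge\tfrac12e^{dG_I}\ \text{ on }\mathbb R\setminus I.\tag{5}$$

For $a>0$ put $h(I)=G_I(0)=\log[(\sqrt a+\sqrt b)^2/(b-a)]$, so that $h_*=h([m,M])$. The partial derivatives of $h$ in $a$ and $b$ are $\sqrt{b/a}/|I|$ and $-\sqrt{a/b}/|I|$. Hence, if $I\subset J\subset(0,\infty)$, the ratio of the endpoints of $J$ is at most $\rho$, and $t=\log(|J|/|I|)$, then

$$\max\{t/\sqrt\rho,\ t-\log\rho\}\le h(I)-h(J)\le t\sqrt\rho.\tag{6}$$

The bound $t-\log\rho$ is read directly from the formula for $h$.

## 3 Estimation of the spectral interval

### 3.1 Construction of the estimator

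Let $\theta_1(v)\le\theta_2(v)$ be the Ritz values of $A$ on $\operatorname{span}\{v,Av\}$; they coincide only when $v$ is an eigenvector. They lie in $[m,M]$ and are determined by the four inner products $(v,v)$, $(v,Av)$, $(Av,Av)$ and $(Av,A^2v)$. We need one further property.

**Lemma 1.** *If an interval $J$ of positive length contains $\theta_1(v)$ and $\theta_2(v)$, then $\nu_v(J^\tau)\ge\tau$ for $0<\tau\le1/2$.*

If $g_0$ is an eigenvector, its four inner products reveal this and give the solution. We exclude this case from now on. Take integers $q\le d^{(1)}<\dots<d^{(Q)}\le2q$, and set $\tau=q^{-3}$ and $L=\log^2q$. Start from $I=[\theta_1(g_0),\theta_2(g_0)]$ and, for $d=d^{(1)},\dots,d^{(Q)}$ in turn, proceed as follows.

1. Form $v=T_{d,I}(A)g_0$ and compute its four inner products.
2. If $\|v\|\le e^L$, *accept* $I$ for the degree $d$ and pass to the next degree.
3. Otherwise, *update* $I\leftarrow\big(\operatorname{hull}(I,\theta_1(v),\theta_2(v))\big)^\tau$ and return to Step 1.

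All the work for degree $d$ can be done at iteration $d+2$, because $v$, $Av$ and $A^2v$ are linear combinations of $g_0,\dots,A^{d+2}g_0$.

### 3.2 Counting the updates

**Theorem 1.** *There are absolute constants $q_0$ and $C_0$ such that, for $q\ge q_0$ and all $A$ and $g_0$, the procedure terminates. The number of updates is at most*

$$4\log_2\log q+C_0\ \text{ if }Q=1,\qquad 4Q+C_0\log q\ \text{ in general}.$$

*Every interval produced is contained in $[m,M]^{C_0/q^2}$.*

The proof is given in Sect. 6. Its idea is that an endpoint can move past spectral mass only if that mass was too light to dominate the earlier tests. This limits how much the mass can contribute to later tests. As a result, on either side of the smallest displacement of an endpoint, the displacements grow doubly exponentially.

**Remark 1.** An accepted interval need not be close to $[m,M]$. It may omit eigenvalues whose weights are too small to matter at degree $d$.

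### 3.3 From an interval to a residual polynomial

The threshold $e^L$ is large, but a slight enlargement of the accepted interval removes its effect.

**Lemma 2.** *There are $k_0$ and $\delta_0>0$, depending only on $\kappa$, with the following property. Let $M\le\kappa m$, $k\ge k_0$, $d\le k$ and*

$$\max\big\{k^{-5/4},\ 4\kappa\,[24(k-d)/k]^3\big\}\le\delta\le\delta_0.$$

*Suppose that $I\subset[m,M]^\delta$ and $\|T_{d,I}(A)g_0\|\le\exp(\log^2k)$. Then $P_k=T_{k,J}/T_{k,J}(0)$, with $J=I^\delta$, gives*

$$R_k\le(1+1/k)\exp(8\sqrt\kappa\,k\delta)\,R_k^*.$$

## 4 Number of inner products and rate of convergence

### 4.1 The number of iterations is known in advance

Run the procedure with the single degree $d=q=k-2$, and return the polynomial of Lemma 2 with $\delta=k^{-5/4}$. (Return $P_k=1$ if $0\in J$, which does not happen for large $k$.) This method uses no information on $m$, $M$ or $\kappa$.

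**Theorem 2.** *(i) For all $k$ large enough in terms of $\kappa$, the method above satisfies*

$$N_k\le16\log_2\log k+O(1),\qquad W_k\le1+Ck^{-1/4}.$$

*(ii) Let $k\ge2$ and $r,N\ge1$. Any method that computes at most $N$ inner products, in at most $r$ batches, by iteration $k$ satisfies*

$$\log W_k\ge c\,k\,(CrN)^{1-3^r}-Cr\log k.$$

*In particular, if $N_k\le(1-\varepsilon)\log_3\log k$ for a fixed $\varepsilon>0$, then $W_k\ge\exp(k^{1-o(1)})$.*

The best possible $W_k$ thus falls from $\exp(k^{1-o(1)})$ to $1+o(1)$ when the number of inner products changes by a constant factor.

For (ii), we answer the successive batches while moving $m$ within nested windows. A pigeonhole argument on Gram determinants gives each time a smaller window on which all the polynomials requested so far grow slowly. The method cannot tell whether the last window carries mass.

**Remark 2.** For fixed $r$, part (ii) shows that even $W_k\le k^{O(1)}$ requires $N=\Omega\big((k/\log k)^{1/(3^r-1)}\big)$.

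### 4.2 The number of iterations is unknown

A horizon-free method must also perform well between two updates, when mass that was negligible at the last test may become dominant.

**Theorem 3.** *(i) Every horizon-free method satisfies, for all $k\ge1$,*

$$\max_{1\le i\le k}\log W_i\ge\frac{c\,k}{(N_k+1)^3}-C.$$

*(ii) For each $\alpha\in(0,1/3]$, there is a horizon-free method, depending on $\alpha$ and $\kappa$, with $N_k=O(k^\alpha)$ and $\log W_k=O(k^{1-3\alpha})$.*

*In particular, the least order of $N_k$ compatible with $\sup_kW_k<\infty$ is $k^{1/3}$.*

**Remark 3.** The methods of Th. 2(i) and Th. 3(ii) store $k+1$ vectors and recombine them at each test. They save inner products, and hence global communication, but they do not save arithmetic over CR. We make no claim about their behavior under rounding. We do not know whether the same counts can be reached with bounded storage.

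## 5 A gradient algorithm with uniformly optimal rate

The condition $W_k^{1/k}\to1$ says that the rate $R_\infty$ is attained uniformly. It can be met by iterations $x_{k+1}=x_k-g_k/\beta_k$, given suitable positive integers $\Delta_1,\Delta_2,\dots$

**Initialization.** Make two steps with $\beta=(Ag_0,g_0)$. Set $I_1=[\theta_1(g_0),\theta_2(g_0)]$ and $k_1=2$.

**Cycle $j$**, from iteration $k_j$ to iteration $k_{j+1}=k_j+\Delta_j+2$.

1. Make $\Delta_j$ steps, with $\beta$ running through the zeros of $T_{\Delta_j,I_j}$. Call the resulting gradient $v_j$.
2. Make two steps with $\beta$ equal to the midpoint of $I_j$. Recover $Av_j$ and $A^2v_j$ from the last three gradients.
3. Set $I_{j+1}=\operatorname{hull}(I_j,\theta_1(v_j),\theta_2(v_j))$.

The algorithm stops if a gradient vanishes. It stores a bounded number of vectors and computes four inner products per cycle. Moments are obtained from consecutive gradients, as in [15].

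**Theorem 4.** *Let $N(k)$ be a sequence of positive integers. A horizon-free method with $N_k\le N(k)$ for all large $k$ and $W_k^{1/k}\to1$ exists if and only if $N(k)/\log k\to\infty$. In that case the gradient algorithm above has these properties for every $\kappa$, with cycle lengths depending only on $N(\cdot)$.*

*Moreover, a horizon-free method with $N_k\le B\log k$ for all large $k$ satisfies*

$$\limsup_{k\to\infty}\frac{\log W_k}{k}\ge c\,(1-e^{-1/B})^3>0.$$

**Remark 4.** The last statement applies to the prototype of [15]. It does not contradict the theorems there, because the unfavorable matrix depends on $k$. Its dimension can be any $n>k$.

## 6 Proofs

### Proof of Lemma 1

Let $z$ map $J$ affinely onto $[-1,1]$. The Ritz values are the nodes of the Gauss rule for $\nu_v$, which is exact for $z^2$. Thus $\int z^2d\nu_v\le1$, and Markov's inequality gives $\nu_v(J^\tau)\ge1-(1+\tau)^{-2}\ge\tau$. ∎

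### Proof of Th. 1

We bound any finite initial sequence of updates, which also proves termination. Put $\eta=\log(4/\sqrt\tau)$, and take $q_0$ so large that $L\ge49\eta$.

At update $j$, let $d_j$ be the degree, and let $I_j=[a_j,b_j]$ and $I_j'=[a_j',b_j']$ be the old and new intervals. Write $p_j=T_{d_j,I_j}$ and $\phi_j=\log\|p_j(A)g_0\|$, so that $\phi_j>L$. By Lemma 1,

$$\int_{I_j'}p_j^2\,d\nu\ge\tau e^{2\phi_j},\qquad\text{while}\qquad\int_{I_j}p_j^2\,d\nu\le1\le\tfrac12\tau e^{2\phi_j}.$$

One of the two components of $I_j'\setminus I_j$, say $S_j$, therefore satisfies $\int_{S_j}p_j^2\,d\nu\ge\tau e^{2\phi_j}/4$. Call the update *left* or *right* accordingly. The two kinds are treated symmetrically, so all indices below refer to left updates.

*(i) Two inequalities.* Put $t_j=\log[(b_j-a_j')/(b_j-a_j)]$. By (3) and (5),

$$\phi_j\le d_j\Gamma(t_j)+\eta.\tag{7}$$

Let $j<l$ and $\lambda\in S_l$, and put $s=\log[(b_l-\lambda)/(b_l-a_l)]\in(0,t_l]$. Since $a_l\le a_j'$ and $b_j\le b_l$,

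$$\frac{b_j-\lambda}{b_j-a_j}=\frac{b_j-a_l}{b_j-a_j}\Big(1+\frac{a_l-\lambda}{b_j-a_l}\Big)\ge e^{t_j+s}.$$

Hence $|p_j(\lambda)/p_l(\lambda)|\ge\frac12\exp[d_j\Gamma(t_j+s)-d_l\Gamma(s)]$. The exponent decreases in $s$, because $\Gamma$ is increasing and concave and $d_j\le d_l$. Integrating $p_j^2$ over $S_l$ gives

$$\phi_j-\phi_l\ge d_j\Gamma(t_j+t_l)-d_l\Gamma(t_l)-\eta\qquad(j<l).\tag{8}$$

In terms of $u_j=d_j\Gamma(t_j)-\phi_j$, inequalities (7), (8) and (4) give

$$u_j\ge-\eta,\qquad u_l-u_j\ge\frac{d_jt_l}{\sqrt{t_j+t_l}}-\eta\qquad(j<l).\tag{9}$$

*(ii) Large displacements.* Let $i<j<l$ have the same degree $d$. By (8) and $\Gamma'\ge1$, we have $\phi_j\le\phi_i-dt_i+\eta$. By (7) and (4), this is at most $d\log4+2\eta$. Applying (8) again,

$$dt_j\le\phi_j-\phi_l+\eta\le d\log4+3\eta-L<2d.$$

So only the first and last left updates of each degree can have $t_j>2$. We discard the updates with $t_j>2$. The others satisfy $\Gamma(t_j)\le4\sqrt{t_j}$, and (7) gives

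$$q\sqrt{t_j}\ge(L-\eta)/8\ge6\eta.$$

In particular, $q^{-2}\le t_j\le2$.

*(iii) Displacements of comparable size.* Consider the updates with $t_j\in[t,2t]$. If there is one, then $\eta\le q\sqrt t/4$. By (9), $u_j$ increases by at least $q\sqrt t/2-\eta\ge q\sqrt t/4$ from each of them to the next. Also

$$-q\sqrt t/4\le u_j\le8q\sqrt{2t}\le12q\sqrt t.$$

There are thus at most 50 such updates. Covering $[q^{-2},2]$ by $O(\log q)$ intervals $[t,2t]$, and adding the discarded and the right updates, gives the bound $4Q+C_0\log q$.

*(iv) A single degree $d$.* Let $*$ be an index minimizing $t_j$. If $j<l<*$, then (9) gives

$$d\Gamma(t_*)-L\ge u_*\ge u_l-\eta\ge\frac{dt_l}{\sqrt{t_j+t_l}}-3\eta.$$

If $*<j<l$, then (7), (8) and (4) give

$$d\Gamma(t_*)+\eta\ge\phi_*\ge\phi_j-\eta\ge L+\frac{dt_j}{\sqrt{t_j+t_l}}-2\eta.$$

Now move away from $*$ in either direction, and let $t,t'$ be two successive values met after leaving it. In both cases $t/\sqrt{t+t'}\le\Gamma(t_*)\le4\sqrt{t_*}$. With $x=t/(32t_*)$ and $x'=t'/(32t_*)$, this reads

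$$x'\ge2x^2-x.$$

Once $x\ge2$, each further value is therefore at least the square of the preceding one. Since $x\le q^2$, there are at most $\log_2\log q+O(1)$ such values in each direction. The remaining updates have $t_*\le t_j<64t_*$, and there are at most 300 of them by (iii). Two directions and two kinds of update give $4\log_2\log q+O(1)$.

Finally, Ritz values lie in $[m,M]$. By induction, after $U$ updates we have $I\subset[m,M]^\epsilon$ with $1+\epsilon=(1+\tau)^U$. As $U=O(q)$, we get $\epsilon=O(q^{-2})$. ∎

### Proof of Lemma 2

Put $\xi=2\sqrt\kappa$, $\Delta=k-d$ and $K=([m,M]^\delta)^\delta$. Then $K\supset J\cup[m,M]$, and by assumption $24\Delta\le k\delta^{1/3}\xi^{-2/3}$. For small $\delta_0$ we have $\Delta\le k/(2\xi)$, $d\ge k/2$ and $K\subset[m/2,2M]$. In particular, (6) applies within $K$ with $\rho=\xi^2$.

On $J$ we have $|P_k|\cosh(kh(K))\le1$. Now let $\lambda\in[m,M]\setminus J$, and put

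$$t=\log\frac{|\operatorname{hull}(J,\lambda)|}{|J|},\qquad s=t+\frac\delta3.$$

Then $|\operatorname{hull}(I,\lambda)|/|I|=(1+\delta)e^t-\delta/2\ge e^s$, and (6) gives $h(J)-h(K)\ge t/\xi$. By (5),

$$|P_k(\lambda)|\cosh(kh(K))\le4\,|T_{d,I}(\lambda)|\,e^{X},\qquad X=k\Gamma(t)-d\Gamma(s)-kt/\xi.$$

By (4), $\Gamma(s)\ge\Gamma(t)+\delta/(3\sqrt s)$ and $\Gamma(t)\le t+2\sqrt s$. Therefore

$$X\le2\Delta\sqrt s-\frac{k\delta}{6\sqrt s}-\frac{kt}{2\xi}\le2\Delta\sqrt s-H+k\delta,\qquad H=\frac k6\Big(\frac\delta{\sqrt s}+\frac s\xi\Big).$$

A sum of two positive numbers exceeds each of their weighted geometric means, so

$$H\ge\frac k6\,\delta^{1/3}\xi^{-2/3}\sqrt s\ge4\Delta\sqrt s,\qquad H\ge\frac k6\,\delta^{2/3}\xi^{-1/3}.$$

For small $\delta_0$, this yields $X\le k\delta-H/2\le-ck\delta^{2/3}\le-ck^{1/6}$. Integrating with respect to $\nu$, we obtain for large $k$

$$R_k\cosh^2(kh(K))\le1+16\exp(2\log^2k-2ck^{1/6})\le1+1/k.$$

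By (6), $h_*-h(K)\le2\xi\delta$. Hence $\cosh^2(kh_*)\le e^{4\xi k\delta}\cosh^2(kh(K))$, and the result follows. ∎

### Proofs of Th. 2(i) and Th. 3(ii)

Th. 2(i) follows from Th. 1 with $Q=1$ and Lemma 2 with $k-d=2$ and $\delta=k^{-5/4}$. A run with $U$ updates uses $4U+8$ inner products.

For Th. 3(ii), start the procedure afresh for each power of two $q\ge q_0$. Use the degrees $q+i\lceil q^{1-\alpha}\rceil<2q$, $i\ge0$, and treat degree $d$ at iteration $d+2$. By Th. 1, each $q$ costs $O(q^\alpha)$ inner products, so the total is $O(k^\alpha)$.

At iteration $k$, the last degree treated satisfies $k-d\le3k^{1-\alpha}$. For large $k$, Lemma 2 applies to its accepted interval with $\delta=4\kappa\,72^3k^{-3\alpha}$, and gives $\log W_k=O(k^{1-3\alpha})$. For the finitely many smaller $k$, use CR. ∎

### Preparation for the lower bounds

Put $D=(1-1/\kappa)/2$ and $E_t=[1-D-t,\,1]$ for $0\le t\le D$. Let $\sigma$ be Lebesgue measure divided by $D$, and let $\|p\|_t^2=\int_{E_t}p^2d\sigma$. A function $f$ is *admissible on $E_t$* if it is a probability density on $E_t$ with respect to $\sigma$, bounded and bounded away from zero.

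A method can be run on an admissible $f$ by taking $d\nu=f\,d\sigma$. The Gauss rule for this measure with $n>k$ nodes has positive weights, has its nodes in $E_t$, and is exact up to degree $2k$. It thus defines a diagonal matrix and a starting vector, within the class of Sect. 2, on which the method behaves identically up to iteration $k$. So the bounds on inner products and batches apply to the run on $f$, and

$$\int P_k^2f\,d\sigma\le W_k/\cosh^2(kh(E_t)).\tag{10}$$

We use the following classical facts; see [16, 18]. For $\deg p\le\ell$, the Bernstein–Walsh inequality and expansion in Legendre polynomials give

$$|p(\lambda)|\le e^{\ell G_{E_t}(\lambda)}\max_{E_t}|p|\le(\ell+1)\,e^{\ell G_{E_t}(\lambda)}\|p\|_t.\tag{11}$$

The harmonic measure at $0$ of the complement of $E_t=[a,1]$ in the Riemann sphere is

$$d\omega_t=\frac{\sqrt a\;d\lambda}{\pi\lambda\sqrt{(\lambda-a)(1-\lambda)}}.$$

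In particular, $\omega_t(E_0)\ge c$ and $\omega_t(E_t\setminus E_s)\le C\sqrt{t-s}$ for $s\le t$. On that complement, including infinity, $\log|P_k|-kG_{E_t}$ is subharmonic and $G_{E_0}-G_{E_t}$ is harmonic. Evaluating at $0$ gives

$$\int\log|P_k|\,d\omega_t\ge-kh(E_t),\qquad\int G_{E_0}\,d\omega_t=h(E_0)-h(E_t).\tag{12}$$

The next lemma adds mass without changing a given set of inner products.

**Lemma 3.** *Let $s\le t$, $k\ge1$, and let $V$ be a space of polynomials of degree at most $2k$ containing the constants. Let $f\ge\epsilon>0$ be admissible on $E_s$. Let $\chi$ be positive and continuous on $E_t$, and let $\Lambda\ge1$ satisfy*

$$\Big|\int_{E_t\setminus E_s}p\chi\,d\sigma\Big|\le\Lambda\|p\|_s\qquad(p\in V).$$

*Then some admissible $f'$ on $E_t$ has the same integrals as $f$ against $V$, and satisfies $f'\ge f/2$ on $E_s$ and $f'=\epsilon\chi/(6k\Lambda)$ on $E_t\setminus E_s$.*

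*Proof.* The displayed functional equals $\int_{E_s}pw\,d\sigma$ for some $w\in V$ with $\|w\|_s\le\Lambda$. By (11), $|w|\le3k\Lambda$ on $E_s$. Set $f'=f-\epsilon w/(6k\Lambda)$ on $E_s$, and define $f'$ as stated elsewhere. The total mass is preserved because $1\in V$. ∎

The following lemma measures the cost of confusing two densities. Its proof is the Jensen argument familiar from Szegő's extremal problem [18].

**Lemma 4.** *Let $s<t$. Suppose that admissible densities $f$ on $E_s$ and $f'$ on $E_t$ lead to the same $P_k$. Let $F=f$ on $E_s$ and $F=f'$ on $E_t\setminus E_s$. Then*

$$\log W_k\ge2k\,\omega_t(E_s)\,[h(E_s)-h(E_t)]+\int\log F\,d\omega_t-C.$$

*Proof.* Put $\psi=F\cosh^2(kh(E_s))$ on $E_s$ and $\psi=F\cosh^2(kh(E_t))$ on $E_t\setminus E_s$. By (10), $\int P_k^2\psi\,d\sigma\le2W_k$. Jensen's inequality with respect to $\omega_t$ gives

$$\log(2W_k)\ge2\int\log|P_k|\,d\omega_t+\int\log\psi\,d\omega_t-\int\log\frac{d\omega_t}{d\sigma}\,d\omega_t.$$

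The last integral is bounded uniformly in $t$, by the formula for $\omega_t$. Now use (12) and $\cosh^2x\ge e^{2x}/4$. ∎

### Proof of Th. 2(ii)

Allowing empty batches, we may assume that there are exactly $r$. Take an integer $B\ge N+1$, to be fixed below, and set

$$\delta_j=D\,B^{3^{r-j}-3^r},\qquad 0\le j\le r.$$

Then $\delta_0=D$ and $\delta_r=DB^{1-3^r}$. For $j\ge1$, the ratio $\delta_{j-1}/\delta_j$ is an integer at least $B^2$, and

$$\delta_j^{3/2}\,\delta_{j-1}^{-1/2}=\delta_r/B.\tag{13}$$

*(i) Construction.* We construct nested windows $[t_j,t_j+\delta_j]$, admissible densities $f_j\ge\epsilon_j$ on $E_{t_j}$, and numbers $\Lambda_j\ge1$ such that

$$\|p\|_{t_j+\delta_j}\le\Lambda_j\|p\|_{t_j}\qquad(p\in V_j).\tag{14}$$

Here $V_j$ is spanned by $1$ and the polynomials requested in the first $j$ batches of the run on $f_j$. Start with $t_0=0$, $f_0=\epsilon_0=1$ and $\Lambda_0=\sqrt2$.

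At stage $j\ge1$, let $V_j$ be spanned by $1$ and the first $j$ batches of the run on $f_{j-1}$. Its dimension is at most $N+1$. Let $\Phi(t)$ be half the logarithm of the Gram determinant of a fixed basis of $V_j$ for $\|\cdot\|_t$. These norms increase with $t$, so simultaneous diagonalization gives, for $s\le t$,

$$\log\Lambda(s,t)\le\Phi(t)-\Phi(s)\le(N+1)\log\Lambda(s,t),\qquad\Lambda(s,t)=\max_{0\ne p\in V_j}\frac{\|p\|_t}{\|p\|_s}.$$

By (11), (3) and (4), $\Lambda(s,t)\le5k\exp(Ck\sqrt{t-s})$.

Divide the previous window into $\delta_{j-1}/\delta_j$ equal parts. Let $[t_j,t_j+\delta_j]$ be a part on which $\Phi$ increases least. Then (14) holds with

$$\log\Lambda_j\le(N+1)\frac{\delta_j}{\delta_{j-1}}\Big(Ck\sqrt{\delta_{j-1}}+\log5k\Big)\le\frac{CNk\,\delta_j}{\sqrt{\delta_{j-1}}}+\log5k.\tag{15}$$

Apply Lemma 3 to extend $f_{j-1}$ to $E_{t_j}$, with $V=V_{j-1}$, $\chi=1$ and $\Lambda=\Lambda_{j-1}$. Its hypothesis follows from the Cauchy–Schwarz inequality and (14) at stage $j-1$. This gives

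$$f_j\ge\epsilon_j:=\epsilon_{j-1}/(6k\Lambda_{j-1}).$$

The answers to the first $j-1$ batches are unchanged. The run on $f_j$ therefore requests the same $j$th batch, which completes the stage.

Finally, put $t_{r+1}=t_r+\delta_r$ and obtain $f_{r+1}$ and $\epsilon_{r+1}$ in the same way from $f_r$, $V_r$ and $\Lambda_r$. The runs on $f_r$ and $f_{r+1}$ receive the same answers and return the same $P_k$.

*(ii) The cost.* Apply Lemma 4 to $f_r$ and $f_{r+1}$, and write $\omega=\omega_{t_{r+1}}$. By (6), its first term is at least $ck\delta_r$.

Each extension at most halves the existing density. Thus $F\ge2^{-r}$ on $E_0$, and $F\ge2^{-r}\epsilon_j$ on $E_{t_j}\setminus E_{t_{j-1}}$. It follows that

$$\int\log F\,d\omega\ge-r\log2-\sum_{j=0}^r\omega(E_{t_{r+1}}\setminus E_{t_j})\log(6k\Lambda_j).$$

The windows are nested, so the $j$th harmonic measure in this sum is at most $\min\{1,C\sqrt{\delta_j}\}$. By (15) and (13),

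$$\log W_k\ge ck\delta_r-CrNk\,\delta_r/B-Cr\log k.$$

Take $B=\lceil C'rN\rceil$, with $C'$ large enough for the second term to be at most half the first. This proves the main inequality.

For the last assertion, take $r=N=\lfloor(1-\varepsilon)\log_3\log k\rfloor$. Then $3^r\le(\log k)^{1-\varepsilon}$, so $(CrN)^{3^r}=k^{o(1)}$. ∎

### Proofs of Th. 3(i) and of the lower bounds in Th. 4

Run the method on $f=1$ on $E_0$. Let $k-\Delta(k)$ be the last iteration up to $k$ at which it computes an inner product, or $0$ if there is none. We claim that

$$\log W_k\ge c\,\Delta(k)^3/k^2-C.\tag{16}$$

We may assume $\Delta=\Delta(k)\ge1$. Let $V$ consist of all polynomials of degree at most $2(k-\Delta)$, and put $\chi=\exp[-2(k-\Delta)G_{E_0}]$. By (11), Lemma 3 applies with $s=0$, $\epsilon=1$ and $\Lambda=3k$. It gives a density on $E_t$ with the same run up to iteration $k$.

In Lemma 4 we then have $F=1$ on $E_0$ and $F=\chi/(18k^2)$ elsewhere. Write $\zeta=\omega_t(E_t\setminus E_0)$. By the second formula in (12),

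$$\log W_k\ge2(\Delta-k\zeta)\,[h(E_0)-h(E_t)]-\zeta\log(18k^2)-C.$$

Choose $t=c_1(\Delta/k)^2$, with $c_1\le D$ small enough that $\zeta\le\Delta/(2k)$. Put $X=\Delta^3/k^2$. By (6), the first term is at least $cX$. Also

$$\zeta\log(18k^2)\le X^{1/3}k^{-1/3}\log(18k^2)\le CX^{1/3}.$$

This proves (16).

Among the iterations $1,\dots,k$, at least $(k-N_k)/(N_k+1)$ consecutive ones contain no inner product. If $N_k\le k/2$, applying (16) at the last of them proves Th. 3(i). If $N_k>k/2$, the assertion is trivial for large $C$.

For Th. 4, let $i_1<i_2<\cdots$ be the positive iterations of this run that contain inner products. If there are finitely many, then $\Delta(k)/k\to1$, and (16) gives $\liminf k^{-1}\log W_k\ge c$. Suppose there are infinitely many.

If $W_k^{1/k}\to1$, then (16) gives $\Delta(k)=o(k)$. Hence $i_{j+1}/i_j\to1$ and $\log i_j=o(j)$, which implies $N_k/\log k\to\infty$.

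If $N_k\le B\log k$ for large $k$, then $i_j\ge e^{j/B}$ for large $j$, so $\limsup i_{j+1}/i_j\ge e^{1/B}$. Taking $k=i_{j+1}-1$ gives $\limsup\Delta(k)/k\ge1-e^{-1/B}$, and (16) yields the stated bound. ∎

### Proof of sufficiency in Th. 4

*(i) Cycle lengths.* For $k\ge2$, define $w(k)>0$ and the cycle lengths by

$$w(k)^2=\max\Big\{1,\ \min\Big\{k,\ \inf_{i\ge k}\frac{N(i)}{\log i}\Big\}\Big\},\qquad\Delta_j=\Big\lceil\frac{k_j}{w(k_j)}\Big\rceil.$$

The function $w$ is nondecreasing, tends to infinity and is at most $\sqrt k$. Hence $\Delta_j\to\infty$ and $\Delta_j/k_j\to0$. With $S_j=\Delta_1+\dots+\Delta_j$, we also have $\Delta_j/S_{j-1}\to0$.

For $k_j\le k$ we have $k_{j+1}/k_j\ge1+1/w(k)$. Therefore $N_k=O(w(k)\log k)=o(N(k))$.

*(ii) Convergence.* All the $I_j$ lie in $[m,M]$. Any step with $\beta\in[m,M]$ multiplies the norm of the gradient by at most $(M-m)/m\le4\kappa e^{-h_*}$. We use this bound for the initialization, the midpoint steps and the unfinished cycle. By iteration $k$, these account for $o(k)$ steps.

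Let $Q=o(k)$ be the number of completed cycles, and put $t_j=\log(|I_{j+1}|/|I_j|)$. Fix $\tau\in(0,1/2]$. On $I_{j+1}^\tau$, we have $G_{I_j}\le\Gamma(t_j+\tau)\le\Gamma(t_j)+3\sqrt\tau$. Lemma 1, applied to $v_j$, and (5) give

$$\log\frac{\|v_j\|}{\|g_{k_j}\|}+\Delta_jh_*\le\log\frac2{\sqrt\tau}+\Delta_j\big[3\sqrt\tau+\Gamma(t_j)-h(I_j)+h_*\big].$$

By (4) and (6),

$$\Gamma(t_j)-h(I_j)+h(I_{j+1})\le\min\{\Gamma(t_j),\log4\kappa\}\le C\sqrt{t_j},$$

$$h(I_{j+1})-h_*\ge\kappa^{-1/2}\sum_{i=j+1}^Qt_i.$$

Use the bound $\log4\kappa$ for $j=1$, and exchange the order of summation. This gives

$$\begin{aligned}\sum_{j=1}^Q\Delta_j\big[\Gamma(t_j)-h(I_j)+h_*\big]&\le C\Delta_1+\sum_{j=2}^Q\big(C\Delta_j\sqrt{t_j}-\kappa^{-1/2}S_{j-1}t_j\big)\\&\le C\Delta_1+C\sum_{j=2}^Q\frac{\Delta_j^2}{S_{j-1}}=o(k).\end{aligned}$$

All these bounds are uniform over the problems with $M\le\kappa m$. Since $R_k^*\ge e^{-2kh_*}$, we conclude that $\limsup k^{-1}\log W_k\le6\sqrt\tau$. The algorithm does not depend on $\tau$, so we may let $\tau\to0$. ∎

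## References

[1] C. Ballew, T. Trogdon, The Akhiezer iteration, arXiv:2312.02384.

[2] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.

[3] A. T. Chronopoulos, C. W. Gear, $s$-step iterative methods for symmetric linear systems, J. Comput. Appl. Math. 25 (1989).

[4] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[5] T. A. Driscoll, K.-C. Toh, L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998).

[6] W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*, Oxford University Press, 2004 (for the facts on Gauss rules used in Sect. 6).

[7] H. C. Elman, Y. Saad, P. E. Saylor, A hybrid Chebyshev Krylov subspace algorithm for solving nonsymmetric systems of linear equations, SIAM J. Sci. Stat. Comput. 7 (1986).

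[8] G. H. Golub, M. D. Kent, Estimates of eigenvalues for iterative methods, Math. Comp. 53 (1989).

[9] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math. 33 (1979).

[10] L. A. Hageman, D. M. Young, *Applied Iterative Methods*, Academic Press, 1981.

[11] T. A. Manteuffel, Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration, Numer. Math. 31 (1978).

[12] G. Meinardus, Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch, Numer. Math. 5 (1963).

[13] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] L. Pronzato, A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, Comput. Optim. Appl. 50 (2011).

[15] L. Pronzato, A. Zhigljavsky, E. Bukina, Estimation of spectral bounds in gradient algorithms, Acta Appl. Math. 127 (2013).

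[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[17] D. S. Scott, How to make the Lanczos algorithm converge slowly, Math. Comp. 33 (1979).

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[19] A. Zhigljavsky, L. Pronzato, E. Bukina, An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost, Optim. Lett. 7 (2013).
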